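# CONDITIONS FOR EXPONENTIAL CONVERGENCE, UNIFORM IN *K*, OF ERROR PROBABILITY ESTIMATES IN *K*-NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat R_{nk}$ be the leave-one-out error estimate of the $k$-nearest neighbor rule in $R^d$, with distance ties broken by indices, and let $R^{(k)}$ be the limiting error probability. Sun proved that, for fixed $k$, the convergence $\hat R_{nk}\to R^{(k)}$ is exponentially fast exactly when every atom is regular. We show that the same condition is necessary and sufficient for the stronger statement that, for each $\varepsilon>0$, there are $a,\delta>0$ and $c<\infty$ with
$$P\Big(\max_{k\le\delta n}|\hat R_{nk}-R^{(k)}|>\varepsilon\Big)\le ce^{-an}.$$
The proviso is that, where the Bayes decision is not unique, the feature distribution consists of atoms and of densities on countably many affine subspaces. Deviations below $R^{(k)}$ need no proviso. On the real line the proviso is itself necessary, if the continuous part of the distribution vanishes on sets of Hausdorff dimension zero.

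---

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be an iid sequence in $R^d\times\{1,\dots,s\}$, $s\ge2$. Write $\mu$ for the law of $X$ and $\mathcal A$ for its set of atoms, and put
$$P_i(x)=P(\theta=i\mid X=x),\qquad p=(P_1,\dots,P_s),\qquad p^*=\max_iP_i .$$

The *vote* of a list of labels is the uniform distribution on its most frequent labels. For $1\le k<n$, let $N_j$ be the set of indices of the $k$ points nearest to $X_j$ among $X_l$, $l\le n$, $l\ne j$. Distances are Euclidean, and at equal distances the smaller index is preferred. Let $w_j$ be the vote of $(\theta_l)_{l\in N_j}$. Given the sample, draw $\theta_{nj}^{(k)}$ from $w_j$, independently for different $j$. The leave-one-out estimate is
$$\hat R_{nk}=\frac1n\sum_{j=1}^nI_{(\theta_j\ne\theta_{nj}^{(k)})}.$$

Let $c_k(x)=E[w\cdot p(x)]$, where $w$ is the vote of $k$ independent labels with law $p(x)$. The limiting error probability of the rule is $R^{(k)}=1-Ec_k(X)$ (see [1, 2]), and the Bayes risk is $R^*=1-Ep^*(X)$. If a list has vote $w$ and frequency vector $F$, then
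$$p^*(x)-w\cdot p(x)\le|F-p(x)|_1,\qquad\text{and hence}\qquad 0\le p^*-c_k\le\sqrt{s/k}.\tag{1}$$

An atom $x$ is called *regular* if $p(x)$ is uniform on some set of labels. Building on Bai's result for nonatomic $\mu$ [3], Sun [4] obtained

**Theorem.** *Fix $k$. Every atom is regular if and only if, for each $\varepsilon>0$, there are $a>0$ and $c<\infty$ with $P(|\hat R_{nk}-R^{(k)}|\ge\varepsilon)\le ce^{-an}$ for all $n$.*

In applications $k$ grows with $n$, and it is often chosen by minimizing $\hat R_{nk}$. One therefore wants constants that serve all $k$ at once. For growing $k$ there are mean square bounds [5, 6] and exponential bounds [6], [2, Chapter 24], [7]. In the latter the exponent deteriorates at least like $1/k$.

An exponent free of $k$ is known for the conditional error probability of the rule, under a density or randomized tie-breaking [8], [2, Chapter 11]. It does not carry over to $\hat R_{nk}$: when a vote is tied, leaving out an observation turns the vote against it. This effect is familiar for the majority rule [9, 10]. We must decide whether it can affect a positive fraction of the sample with a probability that is not exponentially small. The answer depends on $\mu$.

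**Definition.** *The tie set is the set of $x$ at which $p^*(x)$ is attained by at least two labels. Condition* (T) *holds if, up to a $\mu$-null set, the tie set is a countable union of points and of Borel sets $T_l$ with the following property: $T_l$ lies in an affine subspace $V_l$, and $\mu|_{T_l}$ is absolutely continuous with respect to Lebesgue measure on $V_l$.*

Thus (T) holds for every mixture of a density and atoms, whatever $p$ is. It holds for every $\mu$ when the Bayes decision is almost everywhere unique. For $d=1$ it says that the singular continuous part of $\mu$ vanishes on the tie set.

For $x\in\mathcal A$, let $w_{x,k}$ be the vote of the first $k$ observations at $x$ in the infinite sequence. Put
$$\Delta_k=\sum_{x\in\mathcal A}\mu\{x\}\big(c_k(x)-w_{x,k}\cdot p(x)\big),\qquad D_{nk}=\hat R_{nk}-R^{(k)}-\Delta_k .$$
Our results are the following.

**Theorem 1.** *For each $\varepsilon>0$ there are $a,\delta>0$ and $c<\infty$, independent of $n$, for which the following bounds hold.*

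(a) *For any given distribution, $P(\min_{k\le\delta n}D_{nk}<-\varepsilon)\le ce^{-an}$.*

(b) *For any given distribution and any fixed $k$, $P(|D_{nk}|>\varepsilon)\le ce^{-an}$.*

(c) *For any given distribution satisfying* (T), *$P(\max_{k\le\delta n}|D_{nk}|>\varepsilon)\le ce^{-an}$.*

In the next theorem each inequality is to hold for every $\varepsilon>0$, with suitable $a,\delta>0$ and $c<\infty$ independent of $n$.

**Theorem 2.** *Let $K_n\to\infty$ and $K_n=o(n)$. For every distribution the following are equivalent:*

(i) *every atom is regular;*

(ii) $P\big(\min_{k\le\delta n}(\hat R_{nk}-R^{(k)})<-\varepsilon\big)\le ce^{-an}$;

(iii) $P\big(|\min_{k\le K_n}\hat R_{nk}-R^*|>\varepsilon\big)\le ce^{-an}$.

*Under* (T) *they are also equivalent to each of:*

(iv) $P\big(\max_{k\le\delta n}|\hat R_{nk}-R^{(k)}|>\varepsilon\big)\le ce^{-an}$;

(v) *$P(|\hat R_{nk_n}-r_n|>\varepsilon)\le ce^{-an}$, for some sequence $k_n=o(n)$ and some numbers $r_n$, neither depending on $\varepsilon$.*

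**Theorem 3.** *Let $d=1$, and suppose that the continuous part of $\mu$ vanishes on Borel sets of Hausdorff dimension zero. Then* (iv) *holds if and only if both* (i) *and* (T) *hold.*

For example, (iv) fails for the Cantor distribution with fair coin labels, although there are no atoms. Placing this example on a line in $R^d$ shows that (T) cannot be omitted in any dimension. When (T) fails, we do not characterize (iv) for $d\ge2$, or for zero-dimensional continuous measures on the line.

We say that a statement holds *with exponential probability* (w.e.p.) if it fails with probability at most $ce^{-an}$, where $a>0$ and $c<\infty$ depend neither on $n$ nor on $k$ in the stated range. We use the inequalities of Hoeffding, Azuma and McDiarmid freely; see [2].

Put $J=\{j\le n:X_j\notin\mathcal A\}$. Almost surely no $X_j$ with $j\in J$ coincides with another observation. Let $F_j$ be the frequency vector of the labels in $N_j$, and let $Y_j=(Y_{j1},\dots,Y_{js})$ be the vector of label counts in $N_j\cup\{j\}$. Then
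$$w_j(\theta_j)=0\quad\text{unless $\theta_j$ is the only label with the largest count in $Y_j$.}\tag{2}$$
Call $j$ *close* if the two largest entries of $Y_j$ differ by at most 1.

We need three lemmas for Theorem 1. The first uses the known device of splitting a dependent sum into color classes; compare [11].

**Lemma 1.** *Let $B\subset R^d\setminus\mathcal A$ be a Borel set and let $\varepsilon>0$. For $1\le k<n$, w.e.p.,*
$$\sum_{X_j\in B}w_j\cdot p(X_j)-2\#\{j\in J:j\text{ close}\}-\varepsilon n\ \le\ \sum_{X_j\in B}w_j(\theta_j)\ \le\ n\int_Bp^*d\mu+\varepsilon n .$$
*The constants $a,c$ depend only on $\varepsilon,d,s$.*

*Proof of Lemma 1.* Condition on $X_1,\dots,X_n$. For $X_j\in B$ let $r_j>0$ be the distance to its $k$-th neighbor, and define its level $q$ by $2^q\le r_j<2^{q+1}$. Divide the indices of level $q$ into groups by a grid of cubes of diameter $2^{q-1}$. The group of $j$ is contained in $N_j\cup\{j\}$.

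Choose $L=L(d)$ so that distinct cubes of this grid whose integer coordinates agree modulo $L$ are at least $2^{q+1}$ apart. Put $\eta=\varepsilon/(8L^d)$, and choose $m_0$ so that $(m+1)^s\le e^{3\eta^2m/8}$ for $m>m_0$. Color a group according to the parity of its level, the class of its cube modulo $L$, and whether it has more than $m_0$ members. There are $4L^d$ colors.

If $l\in N_j$, then $r_l\le2r_j$. Hence a neighbor of $j$ with the same color belongs to the same group or has a lower level.

In groups of size at most $m_0$ put $\tilde w_j=w_j$. In larger groups let $\tilde w_j$ be the point mass at the first label with the largest count in $Y_j$. For a group $G$ put
$$U_G=\sum_{j\in G}\big(\tilde w_j(\theta_j)-\tilde w_j\cdot p(X_j)\big).$$
Fix a color. Reveal all labels not of this color, and then the groups of this color in order of increasing level. The value of $U_G$ is known once $G$ has been revealed.

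For a small group, $|U_G|\le\#G$ and the conditional mean of $U_G$ is zero, because $w_j$ does not involve $\theta_j$. Azuma's inequality gives
$$P\Big(\Big|\sum U_G\Big|>\eta n\Big)\le2e^{-\eta^2n/(2m_0)}.$$

For a group of size $m>m_0$, all the $\tilde w_j$ are determined by the past and by the label counts of $G$. Sum over the at most $(m+1)^s$ count vectors and apply Hoeffding's lemma to each. This gives
$$E(e^{\pm\eta U_G}\mid\text{past})\le(m+1)^se^{\eta^2m/8}\le e^{\eta^2m/2},$$
so $P(|\sum U_G|>\eta n)\le2e^{-\eta^2n/2}$.

Thus w.e.p. the sum of all the $U_G$ has absolute value at most $\varepsilon n/2$. By (2), $w_j(\theta_j)\le\tilde w_j(\theta_j)$. The upper bound now follows from Hoeffding's inequality for $\sum_{X_j\in B}p^*(X_j)$. The lower bound follows because $\tilde w_j=w_j$ unless $j$ is close. ∎

The second lemma is an in-sample form of the arguments of Stone [12] and of [8].

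**Lemma 2.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for $1\le k\le\delta n$, w.e.p.,*
$$\frac1{nk}\sum_{j\in J}\sum_{l\in N_j}|p(X_l)-p(X_j)|_1\le\varepsilon,\tag{3}$$
$$\frac1n\sum_{j\in J}|F_j-p(X_j)|_1\le2\varepsilon+\sqrt{s/k}.\tag{4}$$

*Proof of Lemma 2.* Cover $R^d\setminus\{X_l\}$ by $\gamma=\gamma(d)$ cones with vertex $X_l$ and angular diameter less than $\pi/3$. In each cone, an observation other than the $k$ nearest to $X_l$ has $k$ observations strictly closer to it than $X_l$ is. Therefore
$$\#\{j\in J:l\in N_j\}\le\gamma k.\tag{5}$$

Given $\eta>0$, choose a bounded uniformly continuous $f$ with $E|p(X)-f(X)|_1\le\eta$. Choose $\rho>0$ so that $f$ varies by at most $\eta$ over distances up to $\rho$. By (5), the left side of (3) is at most
$$\frac{\gamma+1}n\sum_l|p(X_l)-f(X_l)|_1+\eta+\frac{2\sup|f|_1}{n}\,\#\{j\in J:r_j>\rho\}.$$
Finitely many cubes of diameter $\rho$ carry all but an arbitrarily small part of $\mu$, and each contains at most $k$ observations with $r_j>\rho$. So Hoeffding's inequality gives (3), if first $\eta$ and then $\delta$ are small.

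Now condition on $X_1,\dots,X_n$ satisfying (3). The left side of (4) has mean at most $\varepsilon+\sqrt{s/k}$. By (5), changing one label changes it by at most $2\gamma/n$. McDiarmid's inequality gives (4). ∎

The third lemma is the main step. It shows that a density makes a positive fraction of tied votes exponentially unlikely, uniformly for large $k\le\delta n$.

**Lemma 3.** *Let $V$ be an affine subspace of dimension $m\ge1$, with Lebesgue measure $\lambda$. Let $K\subset V$ be a compact set on which $P_1=P_2=p^*$ and $M^{-1}\lambda\le\mu\le M\lambda$. For each $\varepsilon>0$ there are $k_0$ and $\delta>0$ such that, for $k_0\le k\le\delta n$, w.e.p.,*
$$\#\{j:X_j\in K,\ |Y_{j1}-Y_{j2}|\le1\}\le8\varepsilon n .$$

*Proof of Lemma 3.* The *window* of $x\in V$ consists of the $k+1$ observations nearest to $x$. Let $r(x)$ be its radius, and let $S(x)$ be its number of labels 1 minus its number of labels 2. The function $r$ is 1-Lipschitz, and almost surely $S(X_j)=Y_{j1}-Y_{j2}$ for $X_j\in K$.

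We choose constants $\kappa$, $\Lambda\ge1$ and $t$, in this order, and then take $k_0$ large and $\delta$ small. Put
$$h=(\kappa k/n)^{1/m},\qquad R=\Lambda h,\qquad B=\{x\in K:h<r(x)\le R,\ |S(x)|\le1\}.$$
Below, $C$ depends only on $K$ and $V$, and $K^\rho$ is the closed $\rho$-neighborhood of $K$ in $V$. Partition $V$ into cubes of diameter $h$. The number $q$ of cubes meeting $K$ is at most $Cn/(\kappa k)$.

*(a) Radii outside $(h,R]$.* Let $W$ be the union of the cubes that contain a point $x\in K$ with $r(x)\le h$. Each of these cubes has more than $k$ observations within distance $h$, and each observation is that near to boundedly many cubes. Hence $\mu(W\cap K)\le CM\kappa\le\varepsilon$ for small $\kappa$.

There are at most $2^q$ possible sets $W$. For large $k_0$, Hoeffding's inequality and a union bound show that w.e.p. at most $2\varepsilon n$ observations lie in $W\cap K$.

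A cube of diameter $R$ contains at most $k$ observations with $r(X_j)>R$. So $K$ contains at most $CkR^{-m}=Cn/(\kappa\Lambda^m)$ such observations. This is at most $\varepsilon n$ for large $\Lambda$.

*(b) Observations in $B$.* Color the cubes with $L=L(m,\Lambda)$ colors, so that distinct cubes of one color are more than $R$ apart. Let $U$ be the part of $K$ having a given color; we may suppose $\mu(U)>0$. Condition on the set of indices with $X_j\in U$, and on all the other observations and their labels. The $n_U$ observations in $U$ are then iid with law $\mu(\cdot\mid U)$.

For $x\in U$, the observations of $U$ in its own cube are within distance $h$ of it, and the remaining observations of $U$ are farther than $R$. Consequently $B\cap U$ is determined by the table of label counts in the cubes of $U$. There are at most $\binom{n+sq}{sq}$ tables, and this is at most $e^{(\varepsilon/L)^2n}$ for large $k_0$.

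Apply Hoeffding's inequality to the set given by each table, and also to $n_U$. We get, w.e.p.,
$$\#\{j:X_j\in B\cap U\}\le n_U\,\mu(B\mid U)+\varepsilon n/L\le n\mu(B\cap U)+2\varepsilon n/L .$$
After summing over the colors, it remains to prove that $\lambda(B)\le3\eta$ w.e.p., where $\eta=\varepsilon/M$.

*(c) Extreme points and caps.* Identify $V$ with $R\times R^{m-1}$, write $y=(y_1,y')$, and put $\psi_\pm(x)=x\pm r(x)e_1$. On every line parallel to $e_1$, both maps are nondecreasing and Lipschitz, and their derivatives add up to 2. Hence
$$2\lambda(B)=\lambda(\psi_+B)+\lambda(\psi_-B).$$
By symmetry it suffices to show that $\lambda(\psi_+B)\le3\eta$ w.e.p.

Define a lattice and a cap by
$$\mathcal L=\ell\,\mathbb Z\times3\sqrt{\ell R}\,\mathbb Z^{m-1},\qquad \Gamma=\{y:-\ell<y_1<-\ell/2,\ \|y'\|^2<\ell h/2\}.$$
Here $\ell$ is chosen so that a fundamental cell of $\mathcal L$ has volume $t/n$. If $\kappa k_0\ge t$, then $\ell\le h$. Also $\lambda(\Gamma)=c_1t/n$, where $c_1\in(0,1)$ depends only on $m$ and $\Lambda$.

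Put $t'=c_1t/(4M)$. Call $z\in K^R$ *poor* if $K\cap(z+\Gamma)$ contains fewer than $t'$ observations, and let $H$ be the $\lambda$-measure of the poor points.

By Fubini's theorem, $K$ covers at least half of $z+\Gamma$ for all $z\in K^R$ outside a set of measure $2\lambda(K^{3R}\setminus K)$. For such $z$ the expected number of observations in $K\cap(z+\Gamma)$ is at least $2t'$. Chebyshev's inequality gives
$$EH\le2\lambda(K^{3R}\setminus K)+2\lambda(K^1)/t'\le\eta$$
for large $t$ and small $\delta$. Moving one observation changes $H$ by at most $2t/n$. So $H\le2\eta$ w.e.p., by McDiarmid's inequality.

*(d) Revealing the windows in order.* Condition on $X_1,\dots,X_n$. Let $Z$ be the set of $z\in K^R$ that are not poor and have a unique $\psi_+$-preimage $x(z)$, with $x(z)\in K$ and $h<r(x(z))\le R$. On each line only countably many points have several preimages. Thus
$$\lambda(\psi_+B)\le H+\lambda\{z\in Z:|S(x(z))|\le1\}.\tag{6}$$

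Fix $\omega$, and list the points of $(\omega+\mathcal L)\cap Z$ in order of nondecreasing first coordinate. For small $\delta$ there are at most $N=\lambda(K^1)n/t$ of them.

For each such $z$, the cap $z+\Gamma$ lies in the open ball of radius $r=r(x(z))$ about $x(z)$. Indeed, $\|y'\|^2<\ell h/2\le|y_1|(2r-|y_1|)$ on $\Gamma$.

This cap misses the closed ball belonging to any earlier point $\tilde z$. That is clear if $\tilde z_1\le z_1-\ell$. If $\tilde z_1=z_1$, the points $y\in V$ of the earlier ball with $y_1>z_1-\ell$ satisfy $\|y'-\tilde z'\|\le\sqrt{2\ell R}$. The points of the cap satisfy $\|y'-z'\|<\sqrt{\ell R/2}$, while $\|z'-\tilde z'\|\ge3\sqrt{\ell R}$.

Each window in the list therefore contains at least $t'$ observations of $K$ that belong to no earlier window. Each of them contributes to $S$ an independent symmetric term in $\{0,\pm1\}$, which is nonzero with probability at least $2/s$. Given which terms are nonzero, their sum is a simple random walk. So, given the labels of the earlier windows, the probability of $|S(x(z))|\le1$ is at most a number $\pi_t$ that tends to 0 as $t\to\infty$.

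Let $N_\omega$ count the points of the list with $|S(x(z))|\le1$. Then $Ee^{N_\omega}\le e^{2\pi_tN}$. The average of $N_\omega$ over $\omega$ in a fundamental cell is $n/t$ times the last term of (6). By the inequalities of Jensen and Markov, that term exceeds $\eta$ with probability at most
$$\exp\big\{(2\pi_t\lambda(K^1)-\eta)\,n/t\big\}.$$
This is exponentially small when $t$ is large. Hence $\lambda(\psi_+B)\le3\eta$ w.e.p. ∎

*Proof of Theorem 1.* There are fewer than $n$ values of $k$. So it is enough to prove each bound w.e.p. for a single $k$, and with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. Put $\Sigma=n^{-1}\sum_{j\in J}w_j(\theta_j)$.

Step 1. The atoms. By Hoeffding's inequality, given the sample, $\hat R_{nk}$ is w.e.p. arbitrarily close to $1-n^{-1}\sum_jw_j(\theta_j)$.

At an atom $x$, all observations after the first $k$ have $w_j=w_{x,k}$. Therefore
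$$\Big|\sum_{X_j=x}w_j(\theta_j)-\sum_iw_{x,k}(i)\,\#\{j\le n:X_j=x,\ \theta_j=i\}\Big|\le k .$$
Take finitely many atoms that carry nearly all of $\mu(\mathcal A)$. Apply Hoeffding's inequality to their label counts and to the number of observations at the other atoms. For small $\delta$ and $k\le\delta n$ we obtain, w.e.p.,
$$\Big|\hat R_{nk}-1+\Sigma+\sum_{x\in\mathcal A}\mu\{x\}\,w_{x,k}\cdot p(x)\Big|\le\varepsilon.\tag{7}$$
In other words, $D_{nk}$ is within $\varepsilon$ of $\int_{\mathcal A^c}c_k\,d\mu-\Sigma$.

Step 2. Bounded $k$. Given $X_1,\dots,X_n$, the mean of $w_j(\theta_j)$ differs from $c_k(X_j)$ by at most $\sum_{l\in N_j}|p(X_l)-p(X_j)|_1$. By (5), changing one label changes $\Sigma$ by at most $(\gamma k+1)/n$. Use (3) with $\varepsilon/k$, McDiarmid's inequality for $\Sigma$, and Hoeffding's inequality for $\sum_{j\in J}c_k(X_j)$. This proves (b). In (a) and (c) we may now assume that $k$ exceeds any given constant.

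Step 3. Lower deviations. By Lemma 1 and (1), w.e.p.,
$$\Sigma\le\int_{\mathcal A^c}p^*d\mu+\varepsilon\le\int_{\mathcal A^c}c_k\,d\mu+\varepsilon+\sqrt{s/k}.$$
Together with (7) this proves (a).

Step 4. Upper deviations under (T). Lemma 1, (1), (4) and Hoeffding's inequality give, w.e.p.,
$$\Sigma\ge\int_{\mathcal A^c}p^*d\mu-4\varepsilon-\sqrt{s/k}-\frac2n\#\{j\in J:j\text{ close}\}.$$
It remains to count the close indices.

Choose $g>0$ so that, outside a set of measure $\varepsilon$, each $P_i$ either equals $p^*$ or is at most $p^*-g$. Apply (4) with a sufficiently small parameter. For large $k$ and small $k/n$, w.e.p. all but $3\varepsilon n$ indices $j\in J$ have $X_j$ outside this set and satisfy $|F_j-p(X_j)|_1<g/2$.

Suppose such an index is close, and let $i,i'$ be the labels of the two largest entries of $Y_j$. Both $P_i(X_j)$ and $P_{i'}(X_j)$ are at least $p^*(X_j)-g/2-2/k$, so both equal $p^*(X_j)$. Moreover $|Y_{ji}-Y_{ji'}|\le1$.

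By (T) and inner regularity, the set $\{P_i=P_{i'}=p^*\}\setminus\mathcal A$ is, up to arbitrarily small measure, a finite union of compact sets as in Lemma 3. Apply that lemma to each of them and Hoeffding's inequality to the remainder. Summing over the pairs $i,i'$, we find that w.e.p. at most $4\varepsilon n$ indices in $J$ are close. This proves (c). ∎

*Proof of Theorem 2.* At a regular atom, $w_{x,k}\cdot p(x)=p^*(x)=c_k(x)$ almost surely. So (i) implies $\Delta_k=0$ for all $k$. Theorem 1 then gives (ii), and under (T) it gives (iv) and (v). The lower half of (iii) follows from (ii) and $R^{(k)}\ge R^*$. The upper half follows from (1) and Theorem 1(b) with one large fixed $k$.

For the converse we prescribe the first labels at an atom, as in [4] and [2, Section 11.2]. Suppose that an atom $x$ has $P_1(x)=p^*(x)>P_2(x)>0$, and put $\beta=\mu\{x\}(P_1(x)-P_2(x))$. The terms of $\Delta_k$ are independent and have mean zero. The term at $x$ takes two values that differ by $\beta$, each with probability at least $P_2(x)^k$.

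In particular $P(\Delta_1<0)>0$. By Theorem 1(b), both (ii) and (iv) fail.

With probability $P_2(x)^{K_n}=e^{-o(n)}$, the first $K_n$ labels at $x$ all equal 2. In that case $R^{(k)}+\Delta_k\ge R^*+\beta$ for all $k\le K_n$. By Theorem 1(a), (iii) fails.

Finally, $P(|R^{(k)}+\Delta_k-r|\ge\beta/2)\ge P_2(x)^k$ for every number $r$. Under (T), Theorem 1(c) shows that (v) fails. ∎

Theorem 3 rests on two further lemmas. They show that, for a singular measure with Hölder continuous distribution function, a test point can cross much mass while its window hardly changes.

Let $\nu$ be a singular continuous probability measure on the line, with compact support $K$. Put $m_h(x)=\nu[x-h,x+h]$ and
$$\mathcal E=\Big\{(x,z)\in K\times R:\ \liminf_{h\to0}\frac{\min\{m_{2h}(z),\,m_{2h}(2x-z)\}}{m_h(x)}>0\Big\}.$$
The compactness argument in the next proof is modeled on Weil's converse to Haar's theorem [13].

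**Lemma 4.** *The set of pairs with both $(x,z)\in\mathcal E$ and $(z,x)\in\mathcal E$ is $\nu\times\nu$-null.*

*Proof of Lemma 4.* Suppose not. Then there are $\kappa>0$ and a Borel set $\mathcal E_0$ of positive measure on which, for all $h\le\kappa$,
$$m_{2h}(z)\ge\kappa m_h(x),\qquad m_{2h}(x)\ge\kappa m_h(z),\qquad m_{2h}(2x-z)\ge\kappa m_h(x).\tag{8}$$
Let $A_z=\{x:(x,z)\in\mathcal E_0\}$, and let $\sigma_z$ be the image of $\nu|_{A_z}$ under $x\mapsto2x-z$. The last inequality in (8) and the differentiation theorem for Radon measures [14, Chapter 2] give $\sigma_z\le\nu/\kappa$.

The map $z\mapsto(I_{A_z},d\sigma_z/d\nu)$ is measurable into the separable space $L^1(\nu)^2$. Also $m_h(z)/h\to\infty$ for $\nu$-almost every $z$. So we can choose $z_0$ with this last property, with $\beta=\nu(A_{z_0})>0$, and such that every set
$$Z_\eta=\{z:\nu(A_z\triangle A_{z_0})+\|\sigma_z-\sigma_{z_0}\|\le\eta\},\qquad\eta>0,$$
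has positive $\nu$-measure. The norm here is total variation.

Put $\sigma=\sigma_{z_0}$, let $\sigma^v$ be its translate by $v$, and put $D(v)=\|\sigma^v-\sigma\|$. The function $D$ is even, subadditive and lower semicontinuous. Since $\sigma^{z_0-z}$ is the image of $\nu|_{A_{z_0}}$ under $x\mapsto2x-z$, we have $D(z-z_0)\le\eta$ on $Z_\eta$.

We claim that $\{\sigma^v:D(v)\le\beta/2\}$ is totally bounded in norm. Write $\varphi(h)=m_h(z_0)$. There are arbitrarily small $h$ with $\varphi(4h)\le9\varphi(h/2)$, since otherwise $\liminf\varphi(h)/h=0$. We use only such $h$, and compare two packing numbers.

First, partition the line into half-open intervals $I$ of length $h$. By (8), $m_h\ge\kappa\varphi(h/2)$ on $A_{z_0}$. So at most $M=5/(\kappa\varphi(h/2))$ of the intervals have $\sigma(I)>0$. If $D(v)\le\beta$, then $\sigma\wedge\sigma^v$ has mass at least $\beta/2$, and the Cauchy–Schwarz inequality gives
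$$\sum_I\sigma(I)\sigma^v(I)\ge\frac{\beta^2}{4M}.$$
The sum of the left side over any $h$-separated set of $v$ is at most $\beta^2$. Thus an $h$-separated subset of $\{D\le\beta\}$ has at most $4M$ points.

Second, let $\eta\le\beta/2$ and fix a compact $Z'\subset Z_\eta$ of positive measure. For $z\in Z'$ the sets $A_z$ and $A_{z_0}$ meet, so (8) gives $m_h(z)\le\kappa^{-2}\varphi(4h)$. Hence $Z'$ has an $h$-separated subset with at least $\kappa^2\nu(Z')/\varphi(4h)$ points.

Now suppose that $v_1,\dots,v_N$ satisfy $D(v_i)\le\beta/2$, and $D(v_i-v_l)>2\eta$ for $i\ne l$. The sets $v_i+Z'-z_0$ are disjoint compact subsets of $\{D\le\beta\}$. For small $h$, the two counts yield $N\le180/(\kappa^3\nu(Z'))$. This proves the claim.

As $v\to0$, $\sigma^v\to\sigma$ weakly. By the claim, this convergence is in norm when $v$ stays in $\{D\le\beta/2\}$. So for some $v_0>0$, the function $D$ takes no value in $(\beta/4,\beta/2]$ on $[0,v_0]$.

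Since $\nu$ is continuous, $Z_{\beta/8}$ is uncountable. Its differences provide arbitrarily small $v>0$ with $D(v)\le\beta/4$. By subadditivity and induction, $D(jv)\le\beta/4$ whenever $0\le jv\le v_0$. Lower semicontinuity then gives $D\le\beta/4$ on all of $[0,v_0]$.

Thus $\sigma$ is within $\beta/4$ of the absolutely continuous measure $v_0^{-1}\int_0^{v_0}\sigma^v\,dv$. This is impossible, because $\sigma$ is singular and has mass $\beta$. ∎

For $0<t<1$ let $r_t(x)=\min\{r:m_r(x)=t\}$. Let $u_t(x)=\nu(-\infty,x-r_t(x))$ be the mass to the left of the ball of mass $t$ about $x$.

**Lemma 5.** *Suppose also that $K$ has diameter at most 1, and that $m_h\le Ch^\alpha$ on $K$ for some $\alpha>0$ and all $h$. Then there is $\varepsilon_0>0$ for which arbitrarily small $t>0$ have the following property. For each $\eta>0$ there are finitely many disjoint intervals $[y_l,z_l]$ with*
$$\sum_l\nu[y_l,z_l]\ge\varepsilon_0,\qquad\sum_l\big(u_t(z_l)-u_t(y_l)\big)\le\eta.\tag{9}$$

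*Proof of Lemma 5.* The endpoints $x\pm r_t(x)$ are nondecreasing and 2-Lipschitz in $x$, and the mass between them is constant. Therefore
$$u_t(x+h)-u_t(x-h)\le\min\{m_{2h}(x-r_t(x)),\ m_{2h}(x+r_t(x))\}.$$
Put $\Phi_t=\{x\in K:(x,x+r_t(x))\notin\mathcal E\}$. Each $x\in\Phi_t$ is the center of arbitrarily short intervals on which the increment of $u_t$ is at most $\eta$ times the $\nu$-mass. By Vitali's covering theorem for Radon measures [14, Chapter 2], it suffices to show that $\limsup_{t\to0}\nu(\Phi_t)>0$.

For fixed $x$, membership of $(x,z)$ in $\mathcal E$ depends only on $|x-z|$. Under $\nu$, this distance has quantile function $t\mapsto r_t(x)$. Hence
$$\int_0^\tau\nu(\Phi_t)\,dt=(\nu\times\nu)\{(x,z)\notin\mathcal E:m_{|x-z|}(x)\le\tau\}.$$
Consider the symmetric set where both $m_{|x-z|}(x)\le\tau$ and $m_{|x-z|}(z)\le\tau$. It contains all pairs with $|x-z|\le r_\tau(x)/2$. By Lemma 4, at least half of its measure lies outside $\mathcal E$. So
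$$\frac2\tau\int_0^\tau\nu(\Phi_t)\,dt\ \ge\ G(\tau):=\frac1\tau\int m_{r_\tau(x)/2}(x)\,d\nu(x).$$
It remains to show that $G(\tau)$ does not tend to 0.

Put $a_j(x)=m_{2^{-j}}(x)$, $b_j=\log(a_j/a_{j+1})$ and $f_j=e^{-b_{j+1}}(1-e^{-b_j})$. Partitions into intervals of lengths $2^{-j-1}$ and $2^{-q}$ show, respectively, that
$$\int e^{b_j}d\nu\le5,\qquad\nu\{a_q<4^{-q}\}\le2^{1-q}.$$
For $a_{j+1}(x)<\tau\le a_j(x)$ we have $m_{r_\tau(x)/2}(x)\ge a_{j+2}(x)$. Integrating over these ranges of $\tau$ gives
$$\int_{4^{-q}}^1G(\tau)\frac{d\tau}\tau\ \ge\ \sum_{j=0}^{q-1}\int f_j\,d\nu-q2^{1-q}.\tag{10}$$

Let $L\ge1$. By separating the cases $\max(b_j,b_{j+1})\le L$ and $\max(b_j,b_{j+1})>L$, we get
$$b_j\le e^{2L}f_j+Le^{-L}(e^{b_j}+e^{b_{j+1}}).$$
On the other hand, $\sum_{j<q}b_j=-\log a_q\ge\alpha q\log2-\log C$ on $K$. Choose $L$ with $10Le^{-L}<\alpha\log2$. Then the right side of (10) grows linearly in $q$. Since $G\le1$, it follows that $\limsup_{\tau\to0}G(\tau)>0$. ∎

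*Proof of Theorem 3.* Sufficiency is part of Theorem 2, and its proof showed that (iv) implies (i) without using (T). Suppose then that (iv) holds and (T) fails.

Step 1. Choice of the sets. After renaming labels, there is a Lebesgue-null set of positive $\mu$-measure, free of atoms, on which $P_1=P_2=p^*$. The points where $\liminf_{h\to0}\log\mu[x-h,x+h]/\log h=0$ form a set of Hausdorff dimension zero [15, Chapter 2]. By hypothesis we may discard them. We can therefore pass to a compact subset $K$ such that $\nu=\mu(\cdot\mid K)$ has support $K$ and satisfies the assumptions of Lemma 5. Take $\varepsilon_0$ from that lemma, and put $\varepsilon=\varepsilon_0\mu(K)/(5s)$.

Let $\eta=1/q$, where $q$ is a large integer. Choose $\rho>0$ so that the closed $\rho$-neighborhood $O$ of $K$ has $\mu(O\setminus K)\le\eta$. Choose a small $t<\inf_Km_\rho$ and $N$ intervals satisfying (9). Put $A=K\cap\bigcup_l[y_l,z_l]$.

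With probability at least $(1-\eta)^n$, no observation falls in $O\setminus K$. Condition on this event. The sample remains iid, and $K$ now has probability $\pi=\mu(K)/(1-\mu(O\setminus K))$. Take odd integers $k=k_n$ with $k/n\to\pi t$.

Step 2. Producing ties. Arrange the observations in $K$ in increasing order. Give them the signs $1,-1,0$ according as their label is 1, 2 or another. The $k+1$ members of this list nearest to a point $x$ occupy a block of ranks $(b(x),b(x)+k+1]$, where $b$ is nondecreasing. By the Glivenko–Cantelli theorem, $b(x)/n\to\pi u_t(x)$ in probability. With conditional probability tending to 1, the following statements therefore hold.

- For every $X_j\in K$, its block is $N_j\cup\{j\}$. This uses $t<\inf_Km_\rho$.
- For every $X_j\in A$, both $b(X_j)$ and $b(X_j)+k+1$ lie in a set $\mathcal B$ of at most $3\eta n$ ranks, which is a union of at most $2N$ runs of consecutive integers. This uses (9).
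- In every block of consecutive ranks, the signs have sum at most $n^{2/3}$ in absolute value, and no label outnumbers label 1 by more than $n^{2/3}$. This follows from Hoeffding's inequality and a union bound.

We modify the labels of such a sample in two stages. First, for each $i\ge3$, mark every $q$-th occurrence of label $i$ in the list. Relabel the marked observations $1,2,1,2,\dots$ in increasing order. This changes at most $\eta n$ labels, and all block sums remain $o(n)$.

Second, we arrange that the first $b$ signs have sum $b\bmod2$ for every $b\in\mathcal B$. On the segment between two successive elements of $\mathcal B\cup\{0\}$, this prescribes a sum in $\{0,\pm1\}$ with the same parity as the length of the segment. If the present sum has the wrong parity, the segment contains a zero, which we change to 1. We then reverse signs until the prescribed sum is reached. A segment of length one needs at most one changed label. There are at most $2N$ longer segments, and each needs $o(n)$ changes.

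For large $n$, at most $5\eta n$ labels have been changed in all, and each has been changed to 1 or 2.

Since $k+1$ is even, labels 1 and 2 now have equal counts in the block of every $X_j\in A$. Let $M\ge(k+1)/s$ be the largest original count in this block. The combined count of labels 1 and 2 has not decreased, so each has count at least $M-o(n)$. Every other label has count at most $(1-\eta)M+1$. For large $n$, labels 1 and 2 thus share the lead. By (2), the modified sample belongs to the event
$$\Omega=\{w_j(\theta_j)=0\text{ for all }X_j\in A\}.$$

Step 3. The probability of $\Omega$. On $K$ we have $P_1=P_2\ge1/s$. Given the positions, the modification therefore multiplies the probability of a label vector by at least $s^{-5\eta n}$. Each modified vector arises from at most $\sum_{i\le5\eta n}\binom nis^i$ original vectors. Including the factor $(1-\eta)^n$, we obtain
$$P(\Omega)\ge e^{-\omega(\eta)n}\quad\text{for large }n,$$
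where $\omega(\eta)$ depends only on $\eta$ and $s$, and tends to 0 with $\eta$.

Apply Lemma 1 with $B=R\setminus(\mathcal A\cup A)$, and use (7). There are $a_1,\delta_1>0$, independent of $\eta$, $t$ and $A$, with the following property. If $t<\delta_1$ and $n$ is large, then on $\Omega$, apart from an event of probability at most $ce^{-a_1n}$,
$$\hat R_{nk}\ge R^*+\int_Ap^*d\mu-2\varepsilon\ge R^*+3\varepsilon>R^{(k)}+\varepsilon .$$
The last inequality uses (1) and $k\to\infty$.

Let $a,\delta$ be the constants that (iv) provides for this $\varepsilon$. Choose $\eta$ with $\omega(\eta)<\min(a,a_1)$, and then $t<\min(\delta,\delta_1)$. For large $n$ we have $k\le\delta n$ and
$$P(\hat R_{nk}>R^{(k)}+\varepsilon)\ge\tfrac12e^{-\omega(\eta)n},$$
which contradicts (iv). ∎

**References**

[1] Devroye, L., On the asymptotic probability of error in nonparametric discrimination, *Ann. Statist.*, **9** (1981), 1320–1327.

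[2] Devroye, L., Györfi, L. & Lugosi, G., *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[3] Bai Zhidong, The strong consistency of error probability estimates in K-NN discrimination, *Chin. Ann. of Math.*, **6B**: 3 (1985), 299–308.

[4] Sun Zhigang, A necessary and sufficient condition for convergence of error probability estimates in K-NN discrimination, *Chin. Ann. of Math.*, **6B**: 4 (1985).

[5] Rogers, W. H. & Wagner, T. J., A finite sample distribution-free performance bound for local discrimination rules, *Ann. Statist.*, **6** (1978), 506–514.

[6] Devroye, L. & Wagner, T. J., Distribution-free inequalities for the deleted and holdout error estimates, *IEEE Trans. Inform. Theory*, **25** (1979), 202–207.

[7] Celisse, A. & Mary-Huard, T., Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier, *J. Mach. Learn. Res.*, **19** (2018); arXiv:1508.04905.

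[8] Devroye, L., Györfi, L., Krzyżak, A. & Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, *Ann. Statist.*, **22** (1994), 1371–1385.

[9] Kearns, M. & Ron, D., Algorithmic stability and sanity-check bounds for leave-one-out cross-validation, *Neural Comput.*, **11** (1999), 1427–1453.

[10] Nachum, I., Urbanke, R. & Weinberger, T., Minimax limits of k-fold cross-validation via majority, arXiv:2605.25859 (2026).

[11] Janson, S., Large deviations for sums of partly dependent random variables, *Random Structures Algorithms*, **24** (2004), 234–248.

[12] Stone, C. J., Consistent nonparametric regression, *Ann. Statist.*, **5** (1977), 595–645.

[13] Weil, A., *L'intégration dans les groupes topologiques et ses applications*, Hermann, 1940.

[14] Mattila, P., *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

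[15] Falconer, K., *Techniques in Fractal Geometry*, Wiley, 1997.
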